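# Revelations against an Informed Opponent: A Decidable Class of Stochastic Games with Rabin Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) is *strongly revealing* if every transition has a chance of disclosing its target state. Under this assumption, almost-sure parity objectives are decidable and values can be approximated. Almost-sure winning becomes undecidable once a partially informed opponent is added. We show that decidability survives, in the same complexity class, when the opponent is perfectly informed and moves after seeing the agent's action. We consider strongly revealing games of this kind with Rabin (in particular, parity) objectives on states. In these games the agent has an optimal strategy; almost-sure, limit-sure and positive winning are EXPTIME-complete; and the value can be approximated in exponential time. Belief supports are not a correct abstraction of these games, and we replace them with small certificates obtained by a compactness argument.

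## 1 Introduction

A POMDP describes an agent who controls a random system through incomplete observations. For omega-regular objectives, the basic questions about this model have no algorithmic answer. One cannot decide almost-sure winning (Baier, Größer, and Bertrand 2012), decide whether the value is 1 (Gimbert and Oualhadj 2010), or approximate the value (Madani, Hanks, and Condon 2003).

**We start from a theorem of Belly et al. (2025):** in strongly revealing POMDPs, almost-sure winning for parity objectives is EXPTIME-complete. Asadi et al. (2026) then proved that these POMDPs have optimal strategies and that their values can be approximated in exponential time. Both results concern a purely random environment. For games, Belly et al. proved that strong revelations leave almost-sure winning undecidable, already for CoBüchi objectives.

Their reduction hides the state from both players. A controller, however, is usually required to work against a worst-case environment that sees everything. We therefore ask **whether strong revelations give decidability against a perfectly informed opponent**. We answer positively for *one-sided games*, in which the opponent sees the whole history, including the action that the agent has just chosen. This model contains POMDPs, turn-based stochastic games, and turn-based games in which only one player has partial observation.

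Neither existing method extends to this model. Belly et al. solve an MDP on belief supports, but a game may be won almost surely while every strategy based on belief supports loses almost surely (Example 1). Asadi et al. reduce the value to the probability of reaching almost-surely winning states, which is also incorrect for games (Example 2).

**Contributions.** We prove the following for strongly revealing one-sided games with a Rabin objective on states.

- The agent has an optimal strategy (Theorem 1).
- Almost-sure and limit-sure winning coincide and are EXPTIME-complete. Pure strategies with exponential memory suffice for them (Theorem 2).
- An $\varepsilon$-approximation of the value and a finite-memory $\varepsilon$-optimal strategy can be computed in time $(2/\varepsilon)^{\mathrm{poly}(|\mathcal G|)}$, where $|\mathcal G|$ is the size of the input (Theorem 3).
- The games are determined. Either the agent has positive value or the opponent wins almost surely, and deciding which is EXPTIME-complete (Theorem 4).

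For parity objectives and an opponent with a single action, these statements give back the POMDP results above, for a known initial state.

**Outline.** Section 2 fixes the model and Section 3 introduces certificates. Section 4 shows that they characterize the value, and Section 5 derives the algorithms. Related works and perspectives follow in Sections 6 and 7. The longer proofs are in the appendix.

## 2 Preliminaries

We write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$.

### 2.1 One-sided games

A *one-sided game* is a tuple $\mathcal G=(Q,A,B,S,\delta)$. It has finite sets of states $Q$, agent actions $A$, opponent actions $B$ and signals $S$, and a transition function $\delta\colon Q\times A\times B\to\mathcal D(S\times Q)$. Probabilities are rational and written in binary. Let $n=|Q|$, and let $\beta$ be the least positive probability in $\delta$.

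A play starts in a known state. In each round, from state $q$:

1. the agent chooses $a\in A$;
2. the opponent sees $a$ and chooses $b\in B$;
3. a pair $(s,q')$ is drawn from $\delta(q,a,b)$, the agent receives $s$, and the state becomes $q'$.

The state after $t$ rounds is $q_t$. We call $(q,a,b)$ a *move*. Its *successors* are the states that it reaches with positive probability. For $U\subseteq Q$, the move is *$U$-internal* if $q$ and all the successors belong to $U$.

**Strategies.** A strategy of the agent is a function $\sigma\colon(A\cdot S)^*\to\mathcal D(A)$. A strategy $\tau$ of the opponent maps the full history of states, actions and signals, including the current action $a$, to $\mathcal D(B)$. A strategy is *pure* if it does not randomize. The induced measure on plays from $q$ is $\mathbb P_q^{\sigma,\tau}$.

**Objectives.** A *Rabin objective* is a list of pairs $(X_i,Y_i)$ of subsets of $Q$. A set $C\subseteq Q$ is *winning* if $C\cap X_i=\emptyset$ and $C\cap Y_i\ne\emptyset$ for some $i$. The event $\mathsf{Win}$ consists of the plays whose *limit set*, the set of states visited infinitely often, is winning. Parity objectives are a special case. We use the following property, obtained by taking $d\in D\cap Y_i$ for a pair that makes $D$ win.

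> $(\ast)$ Every winning set $D$ has a state $d$ such that all subsets of $D$ containing $d$ are winning.

The *value* of $q$ is $v(q)=\sup_\sigma\inf_\tau\mathbb P_q^{\sigma,\tau}(\mathsf{Win})$. A strategy $\sigma$ is *$\varepsilon$-optimal* if it guarantees $v(q)-\varepsilon$, and *optimal* if it guarantees $v(q)$. It is *almost sure* if it wins with probability 1 against every $\tau$, and *positively winning* if it wins with positive probability against every $\tau$. The state $q$ is *limit-sure winning* if $v(q)=1$. A *value class* is a non-empty set of the form $v^{-1}(r)$.

### 2.2 Strong revelations

A signal *reveals* $q'$ if it occurs on some transition and every transition carrying it ends in $q'$. Here only transitions of positive probability count.

**Definition 1** (Belly et al. 2025). A game is *strongly revealing* if, for every move $(q,a,b)$ and every successor $q'$ of that move, some signal $s$ revealing $q'$ satisfies $\delta(q,a,b)(s,q')>0$.

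From now on, $\mathcal G$ is a strongly revealing one-sided game with a Rabin objective. The *revelation times* $0=t_0<t_1<\cdots$ are time 0 and the times at which a revealing signal arrives. Each round produces such a signal with probability at least $\beta$, so all the $t_i$ are almost surely finite. We write $T=t_1$.

**Lemma 1.** *Under any strategies, the limit set $C$ almost surely has two properties: each state of $C$ is revealed infinitely often, and from some time on all moves are $C$-internal.*

*Proof.* By the conditional Borel–Cantelli lemma, almost surely every successor of a move played infinitely often is revealed infinitely often. Such moves are therefore $C$-internal. Every state of $C$ is a successor of one of them. ∎

## 3 Certificates

We first show why the POMDP methods fail.

**Example 1.** The states are $\mathsf{init},x_1,x_2,\mathsf{bad}$ and a sink $\top$. The agent must visit $\mathsf{bad}$ finitely often. In $\mathsf{init}$, the opponent has two options.

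- *Honest:* the play goes to a uniformly chosen $x_i$, with signal $s_i$.
- *Lie:* the play goes to $\top$ with probability $1/2$. Otherwise it goes to a uniformly chosen $x_i$, with signal $s_{3-i}$.

In $x_i$, action $i\in\{1,2\}$ leads to $\mathsf{init}$ and the other action leads to $\mathsf{bad}$. From $\mathsf{bad}$, the play returns to $\mathsf{init}$. The states $\mathsf{init}$, $\mathsf{bad}$ and $\top$ are always revealed. On entering $x_i$, the signal is replaced with probability $1/2$ by one revealing $x_i$.

The agent wins almost surely by trusting the signals: each visit to $\mathsf{bad}$ then needs a lie, and each lie leads to $\top$ with probability $1/2$. However, $s_1$ and $s_2$ give the same *belief support* (set of possible current states), namely $\{x_1,x_2\}$. Consider a strategy that sees only its own actions and the sequence of belief supports. Against the honest opponent, it errs with probability $1/2$ at each unrevealed visit, so it loses almost surely.

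**Example 2.** In a fully observed state, the opponent may either loop, which is winning for the agent if done forever, or toss a fair coin between a winning and a losing sink. The value is $1/2$. Yet the opponent can prevent the play from ever reaching a state of value 1.

In Example 1, the agent keeps a conditional promise: the play stays in one set as long as the opponent takes no risk of leaving a larger set. Certificates are made of such promises.

A *constraint* is a pair $(U,D)$ with $D\subseteq U\subseteq Q$. Let $\alpha\colon Q\to A$, and let $F$ be a set of constraints. A non-empty set $C\subseteq Q$ is *compatible* with $(\alpha,F)$ if:

- **(C1)** for every $q\in C$, some move $(q,\alpha(q),b)$ is $C$-internal;
- **(C2)** for every $(U,D)\in F$, if $C\subseteq U$ and $C\cap D\neq\emptyset$, then $C\subseteq D$.

**Definition 2.** A *certificate* is a triple $(u,\alpha,F)$, with $u\colon Q\to[0,1]$ and $|F|\le n$, such that every compatible set on which $u$ is constant and positive is winning.

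A strategy of the agent *realizes* the certificate from a given state if the following hold against every $\tau$.

- **(R1)** At each time $t_i$, the agent almost surely plays $\alpha(q_{t_i})$.
- **(R2)** Almost surely, for all $(U,D)\in F$ and all $i$: if $q_{t_i}\in D$ and all moves between $t_i$ and $t_{i+1}$ are $U$-internal, then $q_t\in D$ for $t_i\le t\le t_{i+1}$.
- **(R3)** The sequence $(u(q_{t_i}))_{i\ge0}$ is a submartingale.

In Example 1, the trusting strategy realizes a certificate with $u\equiv1$, $\alpha(x_i)=i$, and the two constraints $(Q,\{\top\})$ and $(Q\setminus\{\top\},\{\mathsf{init},x_1,x_2\})$.

## 4 Optimal strategies in strongly revealing games

### 4.1 Soundness of certificates

**Proposition 1.** *If $\sigma$ realizes a certificate $(u,\alpha,F)$ from $q$, then for every $\tau$,*
$$\mathbb P_q^{\sigma,\tau}(\mathsf{Win})\ \ge\ \mathbb P_q^{\sigma,\tau}\big(\lim_i u(q_{t_i})>0\big)\ \ge\ u(q).$$

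*Proof.* By (R3), $u(q_{t_i})$ converges almost surely to some $X\in[0,1]$, and $\mathbb P(X>0)\ge\mathbb E[X]\ge u(q)$. By Lemma 1, $u$ equals $X$ on the limit set $C$. It remains to show that $C$ is almost surely compatible.

Consider a time after which all moves are $C$-internal. Every $q'\in C$ is revealed after that time, and the agent then plays $\alpha(q')$. This gives (C1).

Let $(U,D)\in F$ with $C\subseteq U$ and $C\cap D\neq\emptyset$. A state of $D$ is revealed after that time, and all later moves are $U$-internal. By (R2) and induction on $i$, the play stays in $D$ forever. This gives (C2). ∎

### 4.2 Completeness of certificates

**Proposition 2.** *There are $\alpha$ and $F$ such that $(v,\alpha,F)$ is a certificate and, from every state, some strategy realizes it.*

The proof is in Appendix B. The difficulty is that the agent may use infinite memory to take smaller and smaller risks, with finite total probability. We therefore work with the compact set of *limits* of nearly optimal strategies and decompose it recursively. At each stage, either we find a constraint that is kept exactly, or the opponent defeats a whole neighbourhood of the current set. The second case contradicts the definition of the value.

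Propositions 1 and 2 immediately give the following.

**Theorem 1.** *In a strongly revealing one-sided game with a Rabin objective, the agent has an optimal strategy from every state.*

## 5 Algorithms for strongly revealing games

### 5.1 Realizing a certificate with finite memory

Fix $N\ge1$ and let $\Gamma=\{0,1/N,\dots,1\}$. Fix a certificate $(u,\alpha,F)$ with $u\colon Q\to\Gamma$. A *position* is a triple $e=(a_e,z_e,M_e)$ with
$$a_e\in A,\qquad z_e\in\Gamma^Q,\qquad M_e\subseteq\{(q,U,D)\mid (U,D)\in F,\ q\in D\}.$$
It records the next action and, for each possible hidden state, a promised payoff and the constraints to keep.

For $q\in Q$, the position $e_q$ has action $\alpha(q)$. Its vector is $u(q)$ at $q$ and 0 elsewhere. Its third component consists of all triples $(q,U,D)$ with $(U,D)\in F$ and $q\in D$.

An *update* for $e$ is a family $(x_s)_{s\in S}$ of distributions on positions. Their probabilities lie in $\Gamma$, and each support contains at most one position per action. We require:

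- **(U1)** If $s$ reveals $q'$, then $x_s(e_{q'})=1$.
- **(U2)** For all $q$ and $b$, $\ z_e(q)\le\sum_{s,q',e'}\delta(q,a_e,b)(s,q')\,x_s(e')\,z_{e'}(q')$.
- **(U3)** If $(q,U,D)\in M_e$, the move $(q,a_e,b)$ is $U$-internal, and $\delta(q,a_e,b)(s,q')\,x_s(e')>0$, then $(q',U,D)\in M_{e'}$.

The certificate is *$N$-realizable* if there is a set $E$ of positions that contains every $e_q$ and in which every position has an update supported in $E$.

**Lemma 2.** *An $N$-realizable certificate is realized from every state by a strategy with memory $(2N)^{\mathrm{poly}(|\mathcal G|)}$, which is pure if $N=1$. All $N$-realizable certificates can be listed, with such strategies, in time $(2N)^{\mathrm{poly}(|\mathcal G|)}$.*

*Proof.* Fix one update supported in $E$ for each position of $E$. From $q$, the agent starts in $e_q$. In position $e$ it plays $a_e$, and on receiving $s$ it draws the next position from $x_s$. The action drawn identifies that position, so this defines a strategy in the sense of Section 2.

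Condition (U1) gives (R1), and together with (U3) it gives (R2). By (U2), the current vector evaluated at the current state is a bounded submartingale. It equals $u(q_{t_i})$ at time $t_i$, so optional sampling gives (R3).

There are at most $(N+1)^n|A|^n(3^n+1)^n$ triples $(u,\alpha,F)$. We test Definition 2 for each by going through all subsets of $Q$. A certificate has at most $P=|A|(N+1)^n2^{n^2}$ positions, and a position has at most $(P(N+1))^{|A||S|}$ candidate updates. We repeatedly delete the positions that have no update supported in the remaining ones, and check that every $e_q$ survives. ∎

**Proposition 3.** *For $\varepsilon\in(0,1)$, let*
$$\lambda=\frac{\beta}{3n^2},\qquad \kappa=\frac{\varepsilon\beta\lambda^n}{n^2},\qquad N_\varepsilon=\Big\lceil\frac{2(|A|+1)}{\beta\kappa}\Big\rceil .$$

1. *There is a $1$-realizable certificate in which $u$ is the indicator function of $v^{-1}(1)$.*
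2. *There is an $N_\varepsilon$-realizable certificate with $u\ge v-2\varepsilon$.*

The proof is in Appendix C. Rounding errors could accumulate along an infinite play, and we have no lower bound on the gaps between values. We therefore perturb $v$ so that every move that can change the value class earns the agent a margin $\kappa$, whatever the gaps are. This margin pays for all rounding errors until the next revelation.

### 5.2 Decidability of almost-sure and limit-sure winning

**Theorem 2.** *In strongly revealing one-sided games with Rabin objectives, the following are equivalent for a state $q$:*

1. *$v(q)=1$;*
2. *the agent has an almost-sure strategy from $q$;*
3. *the agent has a pure almost-sure strategy from $q$ with memory $2^{\mathrm{poly}(|\mathcal G|)}$.*

*Deciding whether they hold is EXPTIME-complete.*

*Proof.* Clearly 3 implies 2, and 2 implies 1. If $v(q)=1$, Proposition 3 gives a $1$-realizable certificate with $u(q)=1$. Any such certificate gives 3, by Lemma 2 and Proposition 1. Lemma 2 also decides in exponential time whether one exists. Hardness holds already for strongly revealing POMDPs with CoBüchi objectives (Belly et al. 2025, Section 5.1). ∎

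### 5.3 Approximation of the value

**Theorem 3.** *Given a strongly revealing one-sided game with a Rabin objective, a state $q$, and $\varepsilon=2^{-k}$ with $k\ge1$, one can compute in time $(2/\varepsilon)^{\mathrm{poly}(|\mathcal G|)}$ a number $r\in[v(q)-\varepsilon,\,v(q)]$ and a finite-memory strategy that guarantees $r$ from $q$.*

*Proof.* List the $N_{\varepsilon/2}$-realizable certificates, and return the largest $u(q)$ with its strategy. This strategy guarantees $u(q)$ by Proposition 1, and $u(q)\ge v(q)-\varepsilon$ by Proposition 3. Since $N_{\varepsilon/2}\le 2^{\mathrm{poly}(|\mathcal G|)}/\varepsilon$, Lemma 2 gives the running time. ∎

The POMDPs in the hardness proof of Belly et al. (2025, Appendix G) have value 0 or 1. Approximation within any fixed error below $1/2$ is therefore EXPTIME-hard.

### 5.4 Decidability for the informed player

**Theorem 4.** *In a strongly revealing one-sided game with a Rabin objective, every state $q$ satisfies*
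$$v(q)=\inf_\tau\sup_\sigma\mathbb P_q^{\sigma,\tau}(\mathsf{Win}).$$
*If $v(q)=0$, then some $\tau$ satisfies $\mathbb P_q^{\sigma,\tau}(\mathsf{Win})=0$ for all $\sigma$. In particular, the agent has a positively winning strategy if and only if $v(q)>0$. Deciding this is EXPTIME-complete.*

The proof is in Appendix D.

Turn-based games are those in which $\delta$ ignores one of the two actions in each state. Parity objectives are closed under complement. Theorems 2 and 4 thus show that **almost-sure winning in strongly revealing turn-based parity games is decidable whenever either player is perfectly informed**.

**Remark 1.** The opponent's knowledge of the state cannot be dropped. If it sees only actions and signals, almost-sure CoBüchi winning is undecidable, by the reduction of Belly et al. (2025, Section 5.2). That reduction is written for simultaneous moves, but it also works for our order of moves. Indeed, the agent's winning strategy there is a deterministic function of the public signals, so seeing the agent's actions tells the opponent nothing. The opponent's winning strategy remains available.

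## 6 Related works

The closest works are those of Belly et al. (2025) and Asadi et al. (2026), discussed above. Asadi, Chatterjee, and Lurie (2026) approximate long-run average values in revealing POMDPs. Chatterjee et al. (2026) approximate the uniform value of games in which both players have the same information, under a Doeblin condition. These last two works concern average payoffs.

Chatterjee et al. (2014) show that almost-sure and positive winning in one-sided parity games are EXPTIME-complete when the agent is *restricted* to finite memory. For parity objectives, the new content of Theorem 2 is that under strong revelations unrestricted strategies do no better, even in the limit. Chatterjee and Doyen (2014) exhibited failures of belief-based strategies in general one-sided games.

Latha et al. (2026) relate partially observable games to robust POMDPs, where an adversary picks each transition distribution from a polytope. Most of the resulting omega-regular problems are undecidable. Our theorems apply when that adversary is perfectly informed, chooses afresh at each step, and the game formed by the vertices of the polytopes is strongly revealing.

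Several of our tools have classical origins. The recursion in Appendix B follows Zielonka (1998). Analysing one value class at a time is standard under perfect information (Chatterjee, de Alfaro, and Henzinger 2005; Gimbert and Horn 2010). Letting the uninformed player track a vector of promised payoffs goes back to Aumann and Maschler (1995). Perturbing values to obtain strict inequalities goes back to Everett (1957). Lemma 8 is the argument of Martin (1998), applied between consecutive revelations.

## 7 Perspectives

Under strong revelations, a perfectly informed opponent who moves second leaves the qualitative and approximation problems for Rabin objectives within exponential time.

We leave open the case of a perfectly informed opponent who moves *simultaneously* with the agent. Theorem 1 and the equivalences of Theorem 2 fail there, already when both players see the state (de Alfaro and Henzinger 2000). Certificates for that case would have to account for actions played with vanishing probability.

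## References

- Asadi, A.; Chatterjee, K.; and Lurie, D. 2026. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.
- Asadi, A.; Chatterjee, K.; Lurie, D.; and Saona, R. 2026. Revealing POMDPs: Qualitative and quantitative analysis for parity objectives. *AAAI*. arXiv:2511.13134.
- Aumann, R. J.; and Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.
- Baier, C.; Größer, M.; and Bertrand, N. 2012. Probabilistic ω-automata. *J. ACM* 59(1).
- Belly, M.; Fijalkow, N.; Gimbert, H.; Horn, F.; Pérez, G. A.; and Vandenhove, P. 2025. Revelations: A decidable class of POMDPs with omega-regular objectives. *AAAI*. Section numbers refer to arXiv:2412.12063.
- Chatterjee, K.; de Alfaro, L.; and Henzinger, T. A. 2005. The complexity of stochastic Rabin and Streett games. *ICALP*.
- Chatterjee, K.; and Doyen, L. 2014. Partial-observation stochastic games: How to win when belief fails. *ACM Trans. Comput. Log.* 15(2).
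- Chatterjee, K.; Doyen, L.; Nain, S.; and Vardi, M. Y. 2014. The complexity of partial-observation stochastic parity games with finite-memory strategies. *FoSSaCS*.
- Chatterjee, K.; Lurie, D.; Saona, R.; and Ziliotto, B. 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.
- de Alfaro, L.; and Henzinger, T. A. 2000. Concurrent omega-regular games. *LICS*.
- Everett, H. 1957. Recursive games. *Contributions to the Theory of Games III*.
- Gimbert, H.; and Horn, F. 2010. Solving simple stochastic tail games. *SODA*.
- Gimbert, H.; and Oualhadj, Y. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. *ICALP*.
- Latha, D.; Reji, D.; Akshay, S.; Žikelić, Đ.; and Krishna, S. 2026. Solving robust POMDPs with ω-regular objectives via partially observable stochastic games. arXiv:2608.24986.
- Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147.
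- Martin, D. A. 1975. Borel determinacy. *Ann. of Math.* 102.
- Martin, D. A. 1998. The determinacy of Blackwell games. *J. Symb. Log.* 63.
- Zielonka, W. 1998. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theor. Comput. Sci.* 200.

## A Additional preliminaries: the MDP of the opponent

A *configuration* is a pair $c=(q,\sigma)$, where $\sigma$ is a strategy of the agent whose first action is deterministic. We write $\mathrm{st}(c)=q$, and $\mathrm{act}(c)$ for that first action. With the product topology on strategies, configurations form a compact metrizable space on which $\mathrm{st}$ and $\mathrm{act}$ are locally constant.

Configurations are the states of an MDP controlled by the opponent. Let $c=(q,\sigma)$ and $a=\mathrm{act}(c)$. When the opponent chooses $b$, the *outcome* $(s,q',a')$ has probability
$$\delta(q,a,b)(s,q')\cdot\sigma(as)(a').$$
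It leads to $(q',\sigma^{s,a'})$. Here $\sigma^{s,a'}$ plays $a'$ first, and $\sigma^{s,a'}(h)=\sigma(ash)$ for non-empty $h$.

For a fixed $b$ and a fixed outcome, both the probability and the next configuration are continuous in $c$. A *path* is a finite, possibly empty, sequence of steps of positive probability. It is $U$-internal if all its moves are. Continuity gives the following fact.

> **(P)** If a path from $c$ has probability $p$, then from every configuration close enough to $c$, the same choices and outcomes form a path with the same states and moves, and with probability at least $p/2$.

Against a fixed $\sigma$, a randomized $\tau$ is a mixture of pure strategies. In Appendices A to C we therefore take $\tau$ pure. We view $\tau$ and stopping times as functions of the sequence of outcomes. In particular, a stopping time may depend on the move about to be played. There are countably many finite sequences of outcomes, so combining strategies raises no measurability issue.

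Let $\mathrm{val}(c)=\inf_\tau\mathbb P^\tau_c(\mathsf{Win})$. Since the opponent sees the first action,
$$v(q)=\sup\{\mathrm{val}(c)\mid \mathrm{st}(c)=q\}.$$
The opponent may follow $\tau$ until a bounded stopping time $\theta$ and then play nearly optimally. As $\mathsf{Win}$ does not depend on finite prefixes,
$$\mathrm{val}(c)\le\mathbb E_c^\tau[\mathrm{val}(c_\theta)]\le\mathbb E_c^\tau[v(q_\theta)],\tag{1}$$
where $c_\theta$ is the configuration at time $\theta$.

A configuration is *tight* if it belongs to
$$K^*=\bigcap_{k\ge1}\overline{\{c\mid \mathrm{val}(c)\ge v(\mathrm{st}(c))-1/k\}}.$$
The set $K^*$ is compact. By compactness, it contains a configuration with state $q$ for every $q$.

**Lemma 3.** *Let $c$ be tight, let $q=\mathrm{st}(c)$, and let $U$ be the value class of $q$.*

1. *A $U$-internal move from $c$ leads only to tight configurations.*
2. *For every $\tau$ and every almost surely finite stopping time $\theta$, $\ \mathbb E_c^\tau[v(q_\theta)]\ge v(q)$.*

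*Proof.* Let $r=v(q)$. Take configurations $c^k\to c$, with the same state and first action as $c$, such that $\mathrm{val}(c^k)\to r$.

For the first claim, fix an outcome of the move that has probability $p>0$ and leads to $\hat c$. From $c^k$, this outcome has probability $p_k\to p$ and leads to some $\hat c^k\to\hat c$. All successors of the move have value $r$, so (1) gives
$$\mathrm{val}(c^k)\le p_k\,\mathrm{val}(\hat c^k)+(1-p_k)\,r.$$
Since $\mathrm{val}(\hat c^k)\le r$, it follows that $\mathrm{val}(\hat c^k)\to r$. Thus $\hat c$ is tight.

For the second claim, (1) gives $\mathbb E^\tau_{c^k}[v(q_{\min(\theta,t)})]\ge\mathrm{val}(c^k)$ for each $t$. The left side is continuous in the initial configuration. Let $k\to\infty$, and then let $t\to\infty$ using dominated convergence. ∎

## B Additional details for Section 4: completeness

An *arena* is a compact, possibly empty, set $K$ of configurations such that, with $U=\mathrm{st}(K)$, the $U$-internal moves from $K$ lead only to $K$.

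An open set $O\supseteq K$ is *spoiling* for $q\in U$ if, from **every** configuration with state $q$, whether in $K$ or not, the opponent has a strategy such that:

- all moves played before the first exit from $O$ are $U$-internal;
- almost surely, the play exits $O$ or is not in $\mathsf{Win}$.

Starting outside $O$ counts as an immediate exit. We say that $q$ is *spoiled in $K$* if such an $O$ exists. Any smaller open set containing $K$ is then also spoiling for $q$.

For $V\subseteq Q$, let $K|V=\{c\in K\mid\mathrm{st}(c)\in V\}$.

**Lemma 4.**

1. *If $U$ is a value class of value $r>0$, then $K^*|U$ is an arena with no spoiled state.*
2. *If $K$ is an arena with no spoiled state, then so is $K|V$ for every $V\subseteq\mathrm{st}(K)$.*

*Proof.* For the first claim, $K^*|U$ is an arena by Lemma 3. Suppose that $O$ is spoiling for $q$. The closures of the sets $\{c\mid \mathrm{st}(c)\in U,\ \mathrm{val}(c)\ge r-1/k\}$ are compact and decrease to $K^*|U$. So one of them, with $1/k<r$, is contained in $O$.

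From any configuration with state $q$, let the opponent spoil until the play exits $O$. The exit configuration has its state in $U$, so its $\mathrm{val}$ is below $r-1/k$. From there, the opponent holds the probability of $\mathsf{Win}$ below $r-1/k$. Plays that never exit are almost surely not in $\mathsf{Win}$. Hence $v(q)\le r-1/k$, a contradiction.

For the second claim, $K|V$ is an arena because $V$-internal moves are $\mathrm{st}(K)$-internal. Suppose that $O$ is spoiling for $q$ in $K|V$. The corresponding strategies can only exit $O$ at a state of $V$. So $O\cup\{c\mid\mathrm{st}(c)\notin V\}$ is spoiling for $q$ in $K$, a contradiction. ∎

Let $L$ be an arena, let $D=\mathrm{st}(L)$, and let $w\in D$. Define
$$L_w=\{c\in L\mid\text{no $D$-internal path from $c$ visits the state } w\}.$$
This set is compact by (P), and it is closed under $D$-internal moves. It is therefore an arena, with $\mathrm{st}(L_w)\subseteq D\setminus\{w\}$.

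**Lemma 5.** *Suppose that every state of $L_w$ is spoiled in $L_w$. Then there is an open set $O_w\supseteq L$ such that, from every configuration with state in $D$, the opponent has a strategy with the following properties:*

- *it plays $D$-internal moves until the play exits $O_w$ or visits $w$;*
- *almost surely, the play exits $O_w$, visits $w$, or is not in $\mathsf{Win}$.*

*Proof.* A finite intersection gives an open set $O'\supseteq L_w$ that is spoiling for all states of $L_w$ and contains only configurations with state in $\mathrm{st}(L_w)$. If $L_w$ is empty, take $O'=\emptyset$.

Every configuration of the compact set $L\setminus O'$ has a $D$-internal path to $w$. By (P) and a finite subcover, there are an open set $O''\supseteq L\setminus O'$ and $\eta>0$ such that every configuration of $O''$ has such a path of probability at least $\eta$. Let $O_w=O'\cup O''$.

Until the play exits $O_w$ or visits $w$, the opponent plays in phases.

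- A phase starting in $O'$ follows a spoiling strategy of $L_w$, and ends when the play exits $O'$.
- A phase starting in $O''\setminus O'$ follows a $D$-internal path to $w$ of probability at least $\eta$. It ends when the path is completed or an outcome differs from it.

All these moves are $D$-internal. Each phase of the second kind is finite and reaches $w$ with conditional probability at least $\eta$. Two phases of the first kind are never consecutive. So, almost surely, a play that stays in $O_w$ and avoids $w$ ends with an infinite phase of the first kind. Such a play is almost surely not in $\mathsf{Win}$. ∎

**Lemma 6.** *Let $K$ be an arena with no spoiled state, and let $U=\mathrm{st}(K)$. There are configurations $c_q\in K$ with $\mathrm{st}(c_q)=q$ for $q\in U$, and a set $F$ of at most $|U|$ constraints made of subsets of $U$, such that:*

1. *for all $(U',D')\in F$ and $q\in D'$, every $U'$-internal path from $c_q$ stays in $D'$;*
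2. *with $\alpha(q)=\mathrm{act}(c_q)$, every compatible subset of $U$ is winning.*

*Proof.* We use induction on $|U|$. The empty case is trivial.

Suppose first that some $c\in K$ has no $U$-internal move. Let $q=\mathrm{st}(c)$ and $c_q=c$. Apply the induction hypothesis to $K|(U\setminus\{q\})$, as Lemma 4 allows. By (C1), no compatible subset of $U$ contains $q$, so we are done.

Now suppose that every configuration of $K$ has a $U$-internal move. Call a compact set $L\subseteq K$ a *trap* if the $U$-internal moves from $L$ lead only to $L$. From a trap $L$, the $U$-internal moves are exactly the $\mathrm{st}(L)$-internal ones. Thus $L$ is an arena in which every configuration has a $\mathrm{st}(L)$-internal move.

Consider the traps $L$ having a state that is not spoiled in $L$. The set $K$ is one of them. Choose one for which $D=\mathrm{st}(L)$ has minimal size. For each $w\in D$, the set $L_w$ is a trap with fewer states, so all its states are spoiled in $L_w$. Lemma 5 therefore provides a set $O_w$ for each $w\in D$.

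*Claim 1: no state is spoiled in $L$.* Suppose that $O$ is spoiling for some $w\in D$. Let the opponent use Lemma 5 until $w$ is visited, and then switch to a spoiling strategy for $w$. This shows that $O\cap O_w$ is spoiling for every state of $D$, contradicting the choice of $L$.

*Claim 2: $D$ is winning.* Suppose not. Let $O$ consist of the configurations of $\bigcap_{w\in D}O_w$ that have a $D$-internal move. This set is open and contains $L$.

The opponent goes through the states $w\in D$ cyclically. In the stage for $w$, it uses Lemma 5 until $w$ is visited and then plays one $D$-internal move. Consider a play that stays in $O$. If it completes infinitely many stages, its limit set is exactly $D$, so it is not in $\mathsf{Win}$. If it remains in one stage forever, it is almost surely not in $\mathsf{Win}$, by Lemma 5. So $O$ is spoiling for every state of $D$, again a contradiction.

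Choose $d\in D$ as in $(\ast)$, and choose any $c_d\in L$ with state $d$. By Claim 1 and Lemma 4, the induction hypothesis applies to $L|(D\setminus\{d\})$ and to $K|(U\setminus D)$. It provides the remaining configurations $c_q$ and two sets of constraints $F_1,F_2$. Let
$$F=F_1\cup F_2\cup\{(U,D)\}.$$
Then $|F|\le(|D|-1)+(|U|-|D|)+1=|U|$.

Property 1 holds for $F_1$ and $F_2$ by induction. It holds for $(U,D)$ because $c_q$ lies in the trap $L$ for all $q\in D$.

For property 2, let $C\subseteq U$ be compatible. By (C2), either $C\subseteq D$ or $C\subseteq U\setminus D$. If $d\in C$, then $C\subseteq D$, and $C$ is winning by $(\ast)$. Otherwise $C$ is contained in $D\setminus\{d\}$ or in $U\setminus D$, and it is winning by induction. ∎

**Proof of Proposition 2.** By Lemma 4, we can apply Lemma 6 to $K^*|U$ for each value class $U$ of positive value. Let $F$ be the union of the resulting sets of constraints, so that $|F|\le n$. For each state $q$ of value 0, choose any tight $c_q$ with state $q$. Write $c_q=(q,\sigma_q)$ and $\alpha(q)=\mathrm{act}(c_q)$. Property 2 of Lemma 6 shows that $(v,\alpha,F)$ is a certificate.

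At each revelation time, the agent knows the current state $q$ and starts $\sigma_q$ afresh. Then (R1) holds by definition, and (R2) follows from property 1 of Lemma 6. Condition (R3) follows from Lemma 3 with $\theta=T$. ∎

## C Additional details for Section 5: rounding

We keep $\alpha$, $F$ and $c_q=(q,\sigma_q)$ from the preceding proof, and $\lambda$, $\kappa$ from Proposition 3. A move is *neutral* if it is internal to a value class.

**Lemma 7.** *There is a function $f\colon Q\to[0,1]$ such that:*

1. *$f\ge v-\varepsilon$, and $f(q)=0$ whenever $v(q)=0$;*
2. *$f$ is constant on value classes, and $f(q')\ge f(q)+\kappa$ whenever $v(q')>v(q)$;*
3. *if $c$ is tight with state $q$, the first move under $\tau$ is not neutral, and $\theta$ is a stopping time with $1\le\theta\le T$, then $\mathbb E_c^\tau[f(q_\theta)]\ge f(q)+\kappa$.*

*Proof.* A *gap* is an open interval between two consecutive elements of $v(Q)$. List the gaps as $g_1,\dots,g_m$ by non-increasing length, where $m<n$. Let $\ell_j=\sum_{i\ge j}|g_i|$, and define
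$$\psi_j(q)=\frac1{\ell_j}\sum_{\substack{i\ge j\\ g_i\text{ below }v(q)}}|g_i|,\qquad f=(1-\varepsilon)\,v+\varepsilon\sum_{j=1}^m\lambda^j\psi_j^2 .$$
Each $\psi_j$ takes values in $[0,1]$ and is a non-decreasing function of $v$. It increases by $|g_j|/\ell_j\ge1/n$ across $g_j$, so $\psi_j^2$ increases there by at least $1/n^2$. Since $\sum_j\lambda^j\le1$, the function $f$ takes values in $[0,1]$ and satisfies properties 1 and 2.

We prove property 3. For $0\le j\le m$, let $I_j$ be the set of states whose value is not separated from $v(q)$ by any of $g_1,\dots,g_j$. Thus $I_0=Q$, and $I_m$ is the value class of $q$. Let $p_j=\mathbb P(q_\theta\notin I_j)$, so that $p_0=0$.

Let $\theta_j$ be the first time $t<\theta$ at which the move played from $q_t$ has a successor outside $I_j$. Set $\theta_j=\theta$ if there is no such time. In both cases $q_{\theta_j}\in I_j$.

If $\theta_j<\theta$, then with conditional probability at least $\beta$ that move reveals a state outside $I_j$. When it does, $\theta=T=\theta_j+1$. Hence
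$$\mathbb P(\theta_j<\theta)\le p_j/\beta.\tag{2}$$
The first move is not neutral, so $\theta_m=0<\theta$, and therefore $p_m\ge\beta$.

Fix $j\ge1$ and let $\Delta_j=\psi_j(q_\theta)-\psi_j(q)$. Every $q'\in I_{j-1}$ satisfies $\psi_j(q')-\psi_j(q)=(v(q')-v(q))/\ell_j$. Lemma 3 therefore gives $\mathbb E[\psi_j(q_{\theta_{j-1}})]\ge\psi_j(q)$. With (2), we obtain
$$\mathbb E[\Delta_j]\ge-p_{j-1}/\beta.$$

If $q_\theta\in I_{j-1}\setminus I_j$, then $g_j$ separates $v(q_\theta)$ from $v(q)$, so $|\Delta_j|\ge1/n$. Thus $\mathbb E[\Delta_j^2]\ge(p_j-p_{j-1})/n^2$. Combining the two bounds,
$$\mathbb E[\psi_j(q_\theta)^2]-\psi_j(q)^2=2\psi_j(q)\,\mathbb E[\Delta_j]+\mathbb E[\Delta_j^2]\ \ge\ \frac{p_j}{n^2}-\frac{3p_{j-1}}\beta=\frac{p_j-p_{j-1}/\lambda}{n^2}.$$

Multiply by $\lambda^j$ and sum over $j$. The right side telescopes to $\lambda^mp_m/n^2\ge\lambda^n\beta/n^2$. Finally, $\mathbb E[v(q_\theta)]\ge v(q)$ by Lemma 3, and property 3 follows. ∎

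**Proof of Proposition 3.** Both items use the same construction.

*The construction.* Suppose that we are given $N$, a function $u\colon Q\to\Gamma$, and a function $z$ from configurations to $\Gamma$. Assume that $(u,\alpha,F)$ is a certificate, that $u$ is constant on value classes, and that $z(c)=u(\mathrm{st}(c))$ for every tight $c$.

To each strategy $\sigma$ with a deterministic first action $a$, associate the position
$$e(\sigma)=\big(a,\ z(\cdot,\sigma),\ M^\sigma\big).$$
Here $M^\sigma$ consists of the triples $(q,U,D)$, with $(U,D)\in F$ and $q\in D$, such that every $U$-internal path from $(q,\sigma)$ stays in $D$. Let $E$ consist of all positions $e(\sigma)$ and all positions $e_q$.

We define a candidate update for $e(\sigma)$. For a revealing signal, it is prescribed by (U1). For any other signal $s$, round each probability of $\sigma(as)$ up or down to $\Gamma$, keeping the total equal to 1 and leaving entries already in $\Gamma$ unchanged. In particular, the support does not grow. Let $x_s$ give the rounded probability of $a'$ to the position $e(\sigma^{s,a'})$.

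Condition (U3) holds. Indeed, if $(q,U,D)\in M^\sigma$, then a $U$-internal step from $(q,\sigma)$ leads to a configuration whose state is in $D$ and whose $U$-internal paths all stay in $D$.

Write $R(c,b)$ for the right side of (U2) when $c=(q,\sigma)$. If $c$ is tight and the move is neutral, Lemma 3 shows that all next configurations are tight and lie in the same value class. Hence
$$R(c,b)=u(q)=z(c)\qquad\text{for tight $c$ and neutral moves.}\tag{3}$$

Any update for $e(\sigma_q)$ is also an update for $e_q$. The two positions have the same action. The vector of $e_q$ is at most that of $e(\sigma_q)$, because $c_q$ is tight. Finally, $M_{e_q}\subseteq M^{\sigma_q}$ by Lemma 6.

It therefore remains to choose $u$ and $z$, and to prove $R(c,b)\ge z(c)$ in the cases not covered by (3).

*Item 1.* Take $N=1$ and let $u$ be the indicator of $v^{-1}(1)$. Then $(u,\alpha,F)$ is a certificate. Set $z(c)=0$ when $c$ is not tight. There is nothing to prove when $z(c)=0$. If $z(c)=1$, then $c$ is tight and its state has value 1. By Lemma 3 with $\theta=1$, every move from $c$ is neutral, so (3) applies.

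*Item 2.* Take $N=N_\varepsilon$, so that $1/N\le\kappa/4\le\varepsilon$. Let $u$ be $f$ rounded down to $\Gamma$. By Lemma 7, we have $u\ge v-2\varepsilon$, the function $u$ vanishes where $v$ does, and it takes different values on different value classes. Hence $(u,\alpha,F)$ is a certificate.

Define
$$y(c)=\inf_{\tau,\ 0\le\theta\le T}\mathbb E_c^\tau[u(q_\theta)],$$
where $\theta$ ranges over stopping times. Taking $\theta=0$ shows that $y(c)\le u(\mathrm{st}(c))$. When $c$ is not tight, let $z(c)$ be $\max(0,\,y(c)-\kappa/2)$ rounded down to $\Gamma$. For all configurations, tight or not,
$$z(c)\ge y(c)-\kappa/2-1/N.\tag{4}$$

For a function $\varphi$ on configurations, consider one step from $c$ under $b$. Let $\Phi\varphi(c,b)$ be the expectation of the quantity that equals $u(q_1)$ if the signal is revealing, and $\varphi$ of the next configuration otherwise.

Optimizing separately after each outcome shows that $\Phi y(c,b)$ is the infimum of $\mathbb E^\tau_c[u(q_\theta)]$ over strategies $\tau$ starting with $b$ and stopping times $1\le\theta\le T$. In particular, $\Phi y(c,b)\ge y(c)$.

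Rounding the action probabilities costs at most $|A|/N$. The loss in (4) is incurred only on non-revealing signals, which have total probability at most $1-\beta$. By the choice of $N$,
$$R(c,b)\ \ge\ \Phi z(c,b)-\frac{|A|}N\ \ge\ \Phi y(c,b)-(1-\beta)\frac\kappa2-\frac{|A|+1}N\ \ge\ \Phi y(c,b)-\frac\kappa2 .$$

If $c$ is not tight, this gives $R(c,b)\ge\max(0,\,y(c)-\kappa/2)\ge z(c)$.

If $c$ is tight with state $q$ and the move is not neutral, Lemma 7 gives $\Phi y(c,b)\ge u(q)+\kappa-1/N$. Hence $R(c,b)\ge u(q)=z(c)$. ∎

## D Additional details for Section 5: the informed player

**Lemma 8.** *For every state $q$ and every $\gamma>0$, the opponent has a strategy from $q$, together with a rule for giving up at revelation times, such that against every $\sigma$:*

- *it gives up with probability at most $v(q)+\gamma$;*
- *almost surely, if it never gives up, the play is not in $\mathsf{Win}$.*

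*Proof.* If $v(q)+\gamma\ge1$, the opponent gives up at once. Assume otherwise.

For $g\colon Q\to[0,1]$, consider the game from a state $w$ with payoff $g(q_T)$. Its finite truncations are finite games with perfect recall, so they have values. Since $\mathbb P(T>t)\le(1-\beta)^t$, their expected payoffs converge uniformly. The game thus has a value $\mathrm{Val}_w(g)$, which is 1-Lipschitz in $g$. Its expected payoff is continuous on the compact strategy spaces, so both players have optimal strategies.

Following Martin (1998), we define a deterministic game of perfect information. It starts from $w_0=q$ and $r_0=v(q)+\gamma/2$. In round $i$:

- Player I chooses $g_i\colon Q\to[0,1]$ with $\mathrm{Val}_{w_i}(g_i)\ge r_i$;
- Player II chooses a state $w_{i+1}$ with $g_i(w_{i+1})>0$, and we set $r_{i+1}=g_i(w_{i+1})$.

Both players always have a legal choice. Player I wins if the limit set of $(w_i)$ is winning. This condition is Borel, and in a perfect-information game with a Borel winning condition one player has a winning strategy (Martin 1975).

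Suppose that Player I has one. Between $t_i$ and $t_{i+1}$, the agent plays optimally for the function $g_i$ that this strategy prescribes. It uses the next revealed state as Player II's answer. If $g_i$ vanishes at that state, set all later $r_j$ to 0. Then $(r_i)$ is a submartingale in $[0,1]$, so it stays positive forever with probability at least $r_0$. In that event the states revealed infinitely often form a winning set. Lemma 1 gives $v(q)\ge r_0$, a contradiction.

So Player II has a winning strategy. Let $\pi$ be a finite play consistent with it, ending in $(w_i,r_i)$. Define
$$h_\pi(w)=\inf\{g(w)\mid g\text{ is legal after $\pi$ and Player II answers it with }w\},$$
with $\inf\emptyset=1$.

We claim that $\mathrm{Val}_{w_i}(h_\pi)\le r_i$. Otherwise $g=\max(0,h_\pi-\eta)$ would be legal for some $\eta>0$. Player II's answer $w$ would satisfy $0<g(w)<h_\pi(w)$, contradicting the definition of $h_\pi$.

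The opponent maintains such a play $\pi$, and plays optimally for $h_\pi$ between $t_i$ and $t_{i+1}$. When $w$ is revealed, it gives up if $h_\pi(w)=1$, and we then set all later $r_j$ to 1. Otherwise it extends $\pi$ with a legal $g$ that Player II answers with $w$, chosen so that $g(w)\le h_\pi(w)+\gamma2^{-i-2}$.

Against every $\sigma$, we have $\mathbb E[r_{i+1}]\le\mathbb E[r_i]+\gamma2^{-i-2}$. The probability of giving up is therefore at most $r_0+\gamma/2=v(q)+\gamma$. If the opponent never gives up, the states revealed infinitely often do not form a winning set, and Lemma 1 concludes. ∎

**Proof of Theorem 4.** Lemma 8 gives $\inf_\tau\sup_\sigma\mathbb P_q^{\sigma,\tau}(\mathsf{Win})\le v(q)$. The reverse inequality always holds.

We next observe that the largest value $r$ of a strongly revealing one-sided game is 0 or 1. Suppose that $r>0$, and realize the certificate of Proposition 2 from a state of value $r$. The submartingale $v(q_{t_i})$ starts at its upper bound, so it is almost surely constant. By Proposition 1 the agent wins almost surely, and so $r=1$.

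Call a non-empty set $V\subseteq Q$ *closed* if every pair $(q,a)\in V\times A$ extends to a $V$-internal move. For such a set, let $\mathcal G[V]$ be the game on $V$ in which each non-internal move is replaced by a copy of a $V$-internal move with the same state and agent action. This game is strongly revealing. Call $V$ *null* if it is closed and no state has value 1 in $\mathcal G[V]$.

*The opponent wins almost surely from every state of a null set $V$.* By the observation above, all values in $\mathcal G[V]$ are 0. The opponent applies Lemma 8 in $\mathcal G[V]$ with $\gamma=1/2$, and starts again from the current state whenever it gives up. Each attempt is abandoned with conditional probability at most $1/2$. Almost surely some attempt is never abandoned, and the play is not in $\mathsf{Win}$. This strategy is also available in $\mathcal G$, by playing the internal move in place of each copy.

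*The set $Z=v^{-1}(0)$ is null if it is non-empty.* Let $\mu$ be the least positive value, with $\mu=1$ if there is none. A move from $Z$ that is not $Z$-internal reveals a state outside $Z$ with probability at least $\beta$. From that state, the agent can guarantee $\mu$ by Theorem 1. If some $(q,a)\in Z\times A$ had no $Z$-internal move, we would get $v(q)\ge\beta\mu$. So $Z$ is closed.

Suppose that some $q\in Z$ has value 1 in $\mathcal G[Z]$. In $\mathcal G$, let the agent follow an almost-sure strategy of $\mathcal G[Z]$ until a state outside $Z$ is revealed, and play optimally from then on. Plays with only $Z$-internal moves are almost surely won. Conditionally on a first non-internal move, the agent wins with probability at least $\beta\mu$. Hence $v(q)\ge\beta\mu$, a contradiction.

Thus $v(q)=0$ if and only if $q$ belongs to a null set, and in that case the opponent wins almost surely. We decide this in exponential time by applying Theorem 2 to every state of $\mathcal G[V]$, for every closed set $V$. The problem is EXPTIME-hard because the hard instances of Belly et al. (2025, Appendix G) have value 0 or 1. ∎
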